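# Local SGD pays for the length of the Hessian spectrum, not its diameter, when the spectrum has a fixed number of bands

Claude

*Autonomous unpublished manuscript*

## Abstract

Local SGD needs little communication when the objective is close to one fixed quadratic. We show that a condition on eigenvalues alone has the same effect. Suppose that $F\in C^2(\mathbb R^d)$ and that, at every point, all Hessian eigenvalues lie in the same $k$ intervals of total length $w$. The intervals may be arbitrarily far apart, and nothing is assumed about eigenvectors. We prove that $\nabla F$ then commutes with averaging up to an error of order $C_kw$ per unit of spread, with $C_k$ depending only on $k$.

For smooth convex problems with identical data and uniformly bounded variance, $C_kw$ therefore replaces the smoothness constant in the drift term of Local SGD, up to a logarithm. We also give an accelerated local method. For fixed $k$, and in an explicit parameter range, it determines the minimax error over all spectra of length $w$ up to logarithms.

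## 1 Introduction

### 1.1 General Words

Devices that train separately and then average their models rely on one approximation: the average of their gradients should be near the gradient at their average. The two coincide for quadratics. In the general theory their difference is bounded through the smoothness constant $L$, which then sets the price of rare communication.

Sadchikov, Beznosikov and Gasnikov asked how to lower this price without a Lipschitz Hessian (see also Sadchikov et al., 2024). They write $F=Q+\mathcal R$, with $Q$ a convex quadratic and $\mathcal R$ convex and $\varepsilon L$-smooth, and replace $L$ by $\varepsilon L$. This requires all Hessians to stay near a single matrix.

Curvature, however, is usually described by eigenvalues, for example as a bulk and several groups of outliers. Two matrices with identical eigenvalues can be at distance of order $L$, so such a description gives no useful bound on $\varepsilon$. We prove that it controls the price of rare communication nevertheless.

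### 1.2 Problem Formulation

There are $M$ devices, each with an independent stochastic gradient oracle for the same function $F:\mathbb R^d\to\mathbb R$. They communicate $R$ times, and each makes at most $H$ oracle calls per round. Put $T=HR$. They start from $x_0$, and $F$ has a minimizer $x_*$ with $\|x_0-x_*\|\le D$ and value $F_*$.

**Algorithm 1 (Local SGD).** Each device $j$ takes stochastic gradient steps of size $\gamma$ from its own iterate $x_t^j$. After every $H$ steps, all iterates are replaced by their mean. We write $\bar x_t=\frac1M\sum_jx_t^j$.

### 1.3 Related Work

Khaled et al. (2020) and Woodworth et al. (2020) analyzed Local SGD on smooth convex functions, and Glasgow et al. (2022) proved a matching lower bound. Woodworth et al. (2021) found the minimax error over all algorithms, up to logarithms. Faster rates are known under a Lipschitz Hessian (Yuan and Ma, 2020), and under quasi-self-concordance with Hessian-vector products (Bullins et al., 2021). Patel et al. (2026) study similarity between the Hessians of different devices. These assumptions are not comparable with ours.

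Clustered spectra have been used to speed up sequential methods. Goujaud et al. (2022) treat quadratics and obtain local results beyond them. Oymak (2021) and Kelner et al. (2022) obtain global results when each cluster belongs to a fixed subspace. Su et al. (2026) study spectra separated from zero without a fixed splitting. We know of no earlier bound on client drift by the length of the spectrum.

**Table 1: The price of rare communication** (constants omitted, $k$ fixed)

| Reference | Extra assumption | Quantity | Bound |
|---|---|---|---|
| Khaled et al. (2020) | none | drift coefficient | $L/\mu$ |
| Sadchikov et al. | $F=Q+\mathcal R$ | drift coefficient | $\varepsilon L/\mu$ |
| This work | two bands | drift coefficient | $w/\mu$ |
| This work | $k$ bands | drift coefficient | $(w/\mu)\ln(1+w/\mu)$ |
| Woodworth et al. (2021) | none | minimax term | $\min\{LD^2/R^2,\ \sigma D/\sqrt T\}$ |
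| This work | $k$ bands | minimax term | $\min\{wD^2/R^2,\ \sigma D/\sqrt T\}$ |

The drift coefficient multiplies $\gamma^2\sigma^2(H-1)$ in the bound on $\mathbb E\|\bar x_T-x_*\|^2$. The minimax terms omit logarithms, and ours holds in the range of Corollary 2.

### 1.4 Specifics of the Quadratic Case

A function is quadratic exactly when its gradient preserves midpoints. We measure the failure of this property by the seminorm of Zygmund (1945):

$$Z(F)=\sup_{x,\ h\ne0}\frac1{\|h\|}\left\|\frac{\nabla F(x+h)+\nabla F(x-h)}2-\nabla F(x)\right\|.$$

Two special cases of our bound on $Z(F)$ follow from classical ideas. In fixed dimension, the Laplacian of a banded $C^2$ function oscillates by at most $dw$. Elliptic regularity then gives a bound that depends on $d$. With two narrow bands, a shifted and rescaled gradient is a near-isometry, which is the setting of John (1961). Our theorem covers any number of bands, with a constant independent of the dimension and of the positions of the bands. Its form recalls the inequality of Putnam (1970), which bounds the non-normality of a hyponormal operator by the area of its spectrum.

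## 2 Contributions

The paper has three results:

a) a dimension-free bound on $Z(F)$ by the length of the spectrum;

b) rates for Local SGD in terms of this length;

c) an accelerated method, which yields the minimax rate up to logarithms in the range of Corollary 2.

The assumptions are stated in Section 3. Throughout, $C$ is an absolute constant and
$$\bar w=e^{21k^2}w .$$

**Theorem 1.** Under Assumption 3, $Z(F)\le\bar w$. In particular, this holds for every $F\in C^2(\mathbb R^d)$, convex or not, whose Hessian eigenvalues lie everywhere in $k$ fixed compact intervals of total length $w$.

**Theorem 2.** Under Assumptions 1–3, Local SGD satisfies the following bounds.

a) If $\mu>0$ and $\gamma\le\frac1{4L}$, then, with $\chi=\frac{\bar w}\mu\ln\left(1+\frac{\bar w}\mu\right)$,
$$\mathbb E\|\bar x_T-x_*\|^2\le\left(1-\frac{\gamma\mu}2\right)^TD^2+\frac{2\gamma\sigma^2}{\mu M}+C\chi\gamma^2\sigma^2(H-1).$$

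b) If $\mu\ge0$, $\gamma\le\frac1{4L}$ and $\hat x=\frac1T\sum_{t<T}\bar x_t$, then
$$\mathbb EF(\hat x)-F_*\le C\left(\frac{D^2}{\gamma T}+\frac{\gamma\sigma^2}M+\bar w\ln(e+\gamma\bar wT)\,\gamma^2\sigma^2(H-1)\right).$$

c) If $\mu>0$, $E=[\mu,\alpha]\cup[\beta,L]$ with $\alpha<\beta$, and $\gamma\le\frac1L$, then
$$\mathbb E\|\bar x_T-x_*\|^2\le(1-\gamma\mu)^TD^2+\frac{\gamma\sigma^2}{\mu M}+\frac{2w\gamma^2\sigma^2(H-1)}\mu .$$

**Corollary 1.** In part a), let $T\ge2$ and take $\gamma=\frac{4\ln T}{\mu T}$, provided that this is at most $\frac1{4L}$. If $R\ge M\chi\ln T$, then
$$\mathbb E\|\bar x_T-x_*\|^2\le\frac{D^2}{T^2}+\frac{C\sigma^2\ln T}{\mu^2MT}.$$

**Theorem 3.** Let Assumptions 1–3 hold with $\mu\ge0$. Let $H\ge10$ and $R\ge2\log_2H+7$. Then Algorithm 2 of Section 5.6 returns a point $\hat x$ with
$$\mathbb EF(\hat x)-F_*\le C\ln^3(MH)\left(\bar w+\frac LH\right)\frac{D^2}{R^2}+C\sqrt{\ln H}\,\frac{\sigma D}{\sqrt{MT}}.$$
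The algorithm uses $\bar w$, $L$, $\sigma$ and $D$, but not the positions of the bands.

**Corollary 2.** Let $0<w\le L$, $M\ge2$, $H\ge\max\{10,L/w\}$, $R\ge2\log_2H+7$ and $LD/T^{3/2}\le\sigma\le wD\sqrt{MT}$. Consider all problems, in all dimensions, that satisfy Assumptions 1–3 with $\mu=0$ and some set of at most $k$ bands of total length at most $w$. Their minimax error is
$$\frac{\sigma D}{\sqrt{MT}}+\min\left\{\frac{wD^2}{R^2},\ \frac{\sigma D}{\sqrt T}\right\},$$
up to powers of $\ln(MH)$ and a factor depending only on $k$.

## 3 Settings

**Assumption 1.** $F$ is $L$-smooth and $\mu$-strongly convex, where $\mu\ge0$.

**Assumption 2.** Each oracle call uses a fresh sample. At every point of $\mathbb R^d$, its output is an unbiased estimate of $\nabla F$ with variance at most $\sigma^2$.

**Assumption 3.** The set $E\subset\mathbb R$ is a union of at most $k$ compact intervals, called *bands*, and has Lebesgue measure $w$. The gradient of $F$ is Lipschitz, and for all $x,y\in\mathbb R^d$ and $\lambda\in\mathbb R$,
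$$\|\nabla F(y)-\nabla F(x)-\lambda(y-x)\|\ge\operatorname{dist}(\lambda,E)\,\|y-x\|.\tag{1}$$

This form of the assumption does not require a Hessian. When a continuous Hessian exists, it is a condition on eigenvalues.

**Statement 1.** A function $F\in C^2(\mathbb R^d)$ satisfies Assumption 3 with the set $E$ if and only if the eigenvalues of $\nabla^2F(x)$ lie in $E$ for every $x$.

*Proof.* Suppose the eigenvalues lie in $E$. Then $\nabla F$ is Lipschitz. For $\lambda\notin E$, the inverse of the Jacobian of $\nabla F-\lambda\,\mathrm{id}$ has norm at most $1/\operatorname{dist}(\lambda,E)$ everywhere. By the theorem of Hadamard (1906), a $C^1$ self-map of $\mathbb R^d$ with uniformly bounded inverse Jacobians is a diffeomorphism. Its inverse is therefore $1/\operatorname{dist}(\lambda,E)$-Lipschitz, which is (1). For the converse, let $y\to x$ along an eigenvector with eigenvalue $\lambda$. □

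Such non-resonance arguments go back to Dolph (1949).

## 4 Discussion

**Length is the right quantity.** Let $[\alpha,\beta]$ be the widest band of any given $E$. The scalar function equal to $\alpha x^2/2$ for $x<0$ and to $\beta x^2/2$ for $x\ge0$ satisfies (1) and has $Z\ge(\beta-\alpha)/2\ge w/(2k)$. So Theorem 1 is sharp for every $E$, up to a factor depending on $k$. The example also shows that an eigenvalue condition holding only almost everywhere would not suffice.

**Small length does not imply small $\varepsilon$.** Let $0<\theta\le1/20$, and let $A_\phi$ be the matrix $\operatorname{diag}(5\theta,1)$ with its eigenvectors rotated by the angle $\phi$. Define
$$F(x)=\tfrac12\langle A_{\phi(x)}x,x\rangle,\qquad\phi(x)=\tfrac\theta2\ln(1+\|x\|^2).$$
We have $\|x\|\|\nabla\phi\|\le\theta$, $\|x\|^2\|\nabla^2\phi\|\le\theta$, $\|\partial_\phi A_\phi\|\le1$ and $\|\partial_\phi^2A_\phi\|\le2$. The product rule gives $\|\nabla^2F(x)-A_{\phi(x)}\|\le4\theta$. Hence the spectrum lies in $[\theta,9\theta]\cup[1-4\theta,1+4\theta]$, and $w/\mu=16$.

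Since $\phi$ is unbounded, $\partial_1^2F$ takes values at most $9\theta$ and values at least $1-4\theta$. Every decomposition $F=Q+\mathcal R$ therefore has $\varepsilon L\ge1-13\theta$. The drift coefficient from the decomposition is of order $1/\theta$, while that from Theorem 2c) is bounded. The rescalings $r^2F(x/r)$ have the same spectrum, and their Hessian Lipschitz constants tend to infinity as $r\to0$.

**Adding a quadratic is free.** The proofs of Theorems 2a), 2b) and 3 use Assumption 3 only through $Z(F)\le\bar w$. They therefore apply to $F=Q+\mathcal R$ with any quadratic $Q$, provided $\mathcal R$ satisfies Assumption 3 and Assumptions 1–2 hold for $F$. The decomposition of Sadchikov et al. is the case $k=1$.

**Limitations.** The factor $e^{21k^2}$ is very large, and we do not know whether an absolute constant is possible. We obtain small constants only for two bands. Corollary 2 concerns the worst set of a given length, and a particular set may be easier. Algorithm 2 queries distant points, so it relies on the assumptions holding globally.

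## 5 Proofs

### 5.1 Notation

| Symbol | Meaning |
|---|---|
| $g$, $Z$ | $\nabla F$ and $Z(F)$; $Z$ is finite because $g$ is Lipschitz |
| $\Theta(x,y)$ | $F(y)-F(x)-\frac12\langle g(x)+g(y),y-x\rangle$, the trapezoid error |
| gap | a bounded component of $\mathbb R\setminus E$; there are at most $k-1$ |
| $E_s$ | $\{\lambda:\operatorname{dist}(\lambda,E)\le s\}$ |
| $\omega(s)$ | $w$ plus the total length of the gaps of length at most $2s$ |
| $\lVert X\rVert_2$ | $(\mathbb E\lVert X\rVert^2)^{1/2}$ |

Adding a quadratic to $F$ changes neither $Z$ nor $\Theta$. For a convex $L$-smooth function $f$ we use (Nesterov, 2004, Theorem 2.1.5)
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac1{2L}\|\nabla f(y)-\nabla f(x)\|^2.\tag{2}$$

The proof of Theorem 1 applies the nonlinear resolvent $(g-\lambda\,\mathrm{id})^{-1}$ to an averaged gradient. Lemma 3 shows that a large midpoint defect forces this resolvent to be large near some band. Lemma 4 shows that it cannot be large near a narrow isolated band.

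### 5.2 Technical lemmas

**Lemma 1.** Let Assumption 3 hold, and write $\Delta x=y-x$ and $\Delta g=g(y)-g(x)$.

a) For $p\notin E$, the map $g-p\,\mathrm{id}$ is a bijection of $\mathbb R^d$.

b) If $0<r\le\operatorname{dist}(p,E)$, then
$$4r|\Theta(x,y)|\le\|\Delta g-p\Delta x\|^2-r^2\|\Delta x\|^2.$$

c) Suppose $E\cap(c-\Gamma,c+\Gamma)\subset[c-\delta,c+\delta]$, where $\Gamma\ge2\delta>0$. Put $\eta=\Delta g-c\Delta x$. Then
$$|\Theta(x,y)|+|\langle\eta,\Delta x\rangle|\le\|\eta\|^2/\Gamma+\delta\|\Delta x\|^2.$$

*Proof.* a) By (1), the map is injective and has closed image. The image is open by invariance of domain.

b) For $v=g(x)-px$, define $\Phi(v)=\langle v,x\rangle-F(x)+\frac p2\|x\|^2$. If $v'=g(y)-py$, expansion gives
$$\Phi(v')-\Phi(v)-\tfrac12\langle x+y,v'-v\rangle=-\Theta(x,y).$$
By (1), $\|\Delta x\|\le\|v'-v\|/r$. Also $\Theta(x,y)=O(\|\Delta x\|^2)$. Hence $\nabla\Phi(v)=x$, and this gradient is $1/r$-Lipschitz.

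So $\Phi+\|\cdot\|^2/(2r)$ is convex and $2/r$-smooth. Inequality (2) for this function simplifies to
$$\Theta(x,y)\le\frac{\|v'-v\|^2}{4r}-\frac r4\|\Delta x\|^2.$$
This is the smooth interpolation inequality of Taylor et al. (2017) for $\Phi$. Exchanging $x$ and $y$ changes the sign of $\Theta$, which completes b).

c) Apply b) with $p=c\pm\frac{\Gamma+\delta}2$ and $r=\frac{\Gamma-\delta}2$. The two choices of sign give
$$2(\Gamma-\delta)|\Theta(x,y)|+(\Gamma+\delta)|\langle\eta,\Delta x\rangle|\le\|\eta\|^2+\Gamma\delta\|\Delta x\|^2.$$
Both coefficients on the left are at least $\Gamma$. □

The next lemma collects dyadic estimates of a kind standard for Zygmund functions.

**Lemma 2.** Let $g$ be Lipschitz. Let $\xi$ be a finitely supported random vector with mean zero and $V=\mathbb E\|\xi\|^2$. Put $J(x)=\mathbb EF(x+\xi)-F(x)$. Then:

a) $\|g(x+h)-g(x)-2^{-n}(g(x+2^nh)-g(x))\|\le nZ\|h\|$ for integers $n\ge0$;

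b) $\|g(x+u+h)-g(x+u)-g(x+h)+g(x)\|\le8Zr\ln(e+\|u\|^2/r^2)$ whenever $\|h\|\le r$;

c) $\|\mathbb Eg(x+\xi)-g(x)\|\le3Z\sqrt V$;

d) $|J(x+u)-J(x)|\le8ZV\ln(e+\|u\|^2/V)$.

The right sides of b) and d) are read as zero when $r=0$ or $V=0$.

*Proof.* a) Consecutive terms of the sequence $2^{-j}(g(x+2^jh)-g(x))$ differ by at most $Z\|h\|$.

b) Take the least $n\ge0$ with $2^nr\ge\|u\|$. The diagonals of the parallelogram with sides $u$ and $2^nh$ share a midpoint. Its mixed difference is therefore at most
$$Z\|2^nh+u\|+Z\|2^nh-u\|\le4Z2^nr.$$
Divide by $2^n$ and apply a) at $x$ and at $x+u$. This bounds the left side of b) by $(2n+4)Zr$. Finally, $2n+4\le8\ln(e+\|u\|^2/r^2)$.

c) Let $\xi_n$ be the average of $2^n$ independent copies of $\xi$. Then $\xi_{n+1}$ is distributed as the midpoint of two independent copies of $\xi_n$, so
$$\|\mathbb Eg(x+\xi_n)-\mathbb Eg(x+\xi_{n+1})\|\le Z\sqrt{V/2^{n+1}}.$$
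Sum over $n\ge0$ and use $\mathbb Eg(x+\xi_n)\to g(x)$.

d) Since $\mathbb E\xi=0$,
$$J(x+u)-J(x)=\mathbb E\int_0^1\langle g(x+u+t\xi)-g(x+u)-g(x+t\xi)+g(x),\xi\rangle\,dt.$$
Apply b) with $r=\|\xi\|$. Then apply Jensen's inequality to the concave function $v\mapsto v\ln(e+\|u\|^2/v)$. □

### 5.3 Resolvent lemmas

In this subsection Assumption 3 holds. Fix $x$ and $h\ne0$. Replacing $F$ by $y\mapsto F(x+\|h\|y)/\|h\|^2$ and adding a linear function preserves (1), $Z$ and the normalized midpoint defect. We may therefore assume
$$x=0,\qquad\|h\|=1,\qquad g(h)+g(-h)=0.$$
The defect is then $b=-g(0)$, and $\|b\|\le Z$.

For $\lambda\notin E$, let $u_\lambda$ be the unique solution of $g(u_\lambda)=\lambda u_\lambda$. By (1),
$$\|u_\lambda\|\le\|b\|/\operatorname{dist}(\lambda,E).\tag{3}$$
Define $N(s)=\sum_{\lambda\in\partial E_s}\|u_\lambda\|^2$. This sum has at most $2k$ terms.

**Lemma 3.** If $s>0$ and $\omega(s)\le s/4$, then $s^2N(s)\ge e^{-3k}\|b\|^2$.

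*Proof.* Assume $b\ne0$, so that every $u_\lambda$ is nonzero. Put $S(\lambda)=F(u_\lambda)-\frac\lambda2\|u_\lambda\|^2$. For $\alpha,\beta\notin E$, the definition of $\Theta$ gives
$$S(\beta)-S(\alpha)=\Theta(u_\alpha,u_\beta)-\tfrac{\beta-\alpha}2\langle u_\alpha,u_\beta\rangle.\tag{4}$$
By (1), $\|u_\beta-u_\alpha\|\le|\beta-\alpha|\|u_\beta\|/\operatorname{dist}(\alpha,E)$. So $u_\lambda$ is locally Lipschitz off $E$, and (4) yields $S'(\lambda)=-\frac12\|u_\lambda\|^2$.

As $\lambda\to\pm\infty$, we have $u_\lambda\to0$ and $\lambda u_\lambda=g(u_\lambda)\to-b$. Hence $S$ has the same limit $F(0)$ at both ends. Define
$$I(s)=\int_{\mathbb R\setminus E_s}\|u_\lambda\|^2\,d\lambda .$$
The decrease of $S$ outside $E_s$ must equal its total increment across the components $[\alpha,\beta]$ of $E_s$. Together with the behavior of $u_\lambda$ at infinity, this gives
$$I(s)=2\sum_{[\alpha,\beta]}\big(S(\beta)-S(\alpha)\big),\qquad\lim_{s\to\infty}sI(s)=2\|b\|^2.\tag{5}$$

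Fix any $s>0$ and one component. Write $\beta-\alpha=2s\rho$, so that $1\le\rho\le1+\frac{\omega(s)}{2s}$. Put $U=\|u_\alpha\|^2+\|u_\beta\|^2$. For the pair $u_\alpha,u_\beta$ we have
$$\Delta g-\alpha\Delta x=(\beta-\alpha)u_\beta,\qquad\Delta g-\beta\Delta x=(\beta-\alpha)u_\alpha.$$
Apply Lemma 1b) with $r=s$ at $p=\alpha$ and at $p=\beta$, and average:
$$|\Theta(u_\alpha,u_\beta)|\le\tfrac s2\rho^2U-\tfrac s4\|u_\beta-u_\alpha\|^2.$$
Insert this into (4) and use $|\langle u_\alpha,u_\beta\rangle|\le U/2$:
$$S(\beta)-S(\alpha)\le\tfrac s2\left(\rho^2-\tfrac12\right)U-s\left(\rho-\tfrac12\right)\langle u_\alpha,u_\beta\rangle\le\tfrac s2\varphi(\rho)U,$$
where $\varphi(\rho)=\rho^2+\rho-1$. Summing over components gives
$$I(s)\le s\,\varphi\!\left(1+\tfrac{\omega(s)}{2s}\right)N(s).\tag{6}$$

The function $I$ is locally Lipschitz, and $I'=-N$ except at finitely many points. Also $1-1/\varphi(\rho)\le3(\rho-1)$ for $\rho\ge1$. So (6) implies
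$$\frac d{ds}\ln\big(sI(s)\big)=\frac1s-\frac{N(s)}{I(s)}\le\frac{3\omega(s)}{2s^2}.$$

Integrate from the scale $s$ of the lemma to infinity. The term $w$ in $\omega$ contributes $\frac{3w}{2s}\le3$. A gap of length $a$ is counted only from scale $a/2$ onward, so it contributes at most $3$. By (5), $sI(s)\ge2e^{-3k}\|b\|^2$. Apply (6) once more, with $\varphi(9/8)<2$. □

**Lemma 4.** Let $K>2$ and $0<s\le Z/K$. Suppose that $\omega(s)\le s/4$ and that every gap longer than $2s$ has length at least $Ks$. Put $\ell=\ln(e+Z^2/s^2)$. Then every $\lambda\in\partial E_s$ satisfies
$$s^2\|u_\lambda\|^2\le750\,Z^2\ell^2/K.$$

*Proof.* Let $c$ be the center of the component of $E_s$ that has $\lambda$ as an endpoint. The part of $E$ in this component lies within $\delta=s/8$ of $c$. The rest of $E$ is at distance at least $\Gamma=Ks$ from $c$. Moreover, $s\le|\lambda-c|\le9s/8$.

Write $u=u_\lambda$, so that $\|u\|\le Z/s$ by (3). We move by $u$ from each of the three points $y\in\{0,h,-h\}$. Define
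$$\eta_y=g(y+u)-g(y)-cu,$$
$$D_y=F(y+u)-F(y)-\langle g(y),u\rangle-\tfrac c2\|u\|^2=\Theta(y,y+u)+\tfrac12\langle\eta_y,u\rangle.$$
We have $\eta_0=b+(\lambda-c)u$, so $\|\eta_0\|\le3Z$. Lemma 2b) with $r=1$ gives $\|\eta_{\pm h}-\eta_0\|\le8Z\ell$. Thus all three vectors have norm at most $11Z\ell$. By Lemma 1c), each of $|D_y|$ and $|\langle\eta_y,u\rangle|$ is at most
$$B=\frac{121Z^2\ell^2}{Ks}+\frac s8\|u\|^2.$$

Let $J$ be as in Lemma 2, with $\xi$ uniform on $\{h,-h\}$. Then
$$\tfrac12(D_h+D_{-h})-D_0=J(u)-J(0)-\langle b,u\rangle.$$
By Lemma 2d), $|\langle b,u\rangle|\le8Z\ell+2B$. Therefore
$$s\|u\|^2\le|\lambda-c|\|u\|^2=|\langle\eta_0-b,u\rangle|\le8Z\ell+3B.$$
Absorb the term $\frac{3s}8\|u\|^2$ on the left, multiply by $2s$, and use $s\le Z/K$:
$$s^2\|u\|^2\le16sZ\ell+726Z^2\ell^2/K\le750Z^2\ell^2/K.\qquad\square$$

### 5.4 Proof of Theorem 1

Put $P=e^{21k}$ and $K=P/(4k)$. Suppose that $Z>P^kw$.

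The $k$ intervals $(ZP^{-j-1},ZP^{-j})$, for $0\le j<k$, are disjoint. There are at most $k-1$ gaps, so one of these intervals contains no gap length. For that $j$, set $s=ZP^{-j}/K$. Every gap then has length at most $s/(4k)$ or at least $Ks$. Also $w<ZP^{-k}\le s/(4k)$. Hence $\omega(s)\le s/4$, and Lemmas 3 and 4 both apply.

Since $Z/s\le P^k$, we have $\ell\le43k^2$. For every choice of $x$ and $h$, the normalized defect therefore satisfies
$$\|b\|^2\le e^{3k}\cdot2k\cdot\frac{750\,Z^2(43k^2)^2}K\le1.2\cdot10^7\,k^6e^{-18k}Z^2\le\frac{Z^2}4.$$
The last step holds because $k^6e^{-18k}$ decreases for $k\ge1$ and $e^{18}>6\cdot10^7$. Taking the supremum over $x$ and $h$ gives $Z\le Z/2$. This contradicts $0<Z<\infty$. □

### 5.5 Proof of Theorem 2

At time $t$, write
$$u=\bar x_t-x_*,\qquad\bar g=\frac1M\sum_jg(x_t^j),\qquad V=\frac1M\sum_j\|x_t^j-\bar x_t\|^2.$$
We use two standard facts (Khaled et al., 2020):
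$$\mathbb E\|\bar x_{t+1}-x_*\|^2\le\mathbb E\|u-\gamma\bar g\|^2+\frac{\gamma^2\sigma^2}M,\qquad\mathbb EV\le(H-1)\gamma^2\sigma^2.\tag{7}$$
The first follows from independence of the samples. For the second, $V=\frac1{2M^2}\sum_{i,j}\|x_t^i-x_t^j\|^2$ and $\mathrm{id}-\gamma g$ is nonexpansive for $\gamma\le1/L$. So each local step adds at most $\gamma^2\sigma^2$ to $\mathbb EV$.

Let $\xi$ be uniform on the vectors $x_t^j-\bar x_t$. Apply strong convexity in two ways: to $F$, together with Lemma 2c), and to $F+J$, whose gradient at $\bar x_t$ is $\bar g$, together with Lemma 2d). We obtain
$$\langle\bar g,u\rangle\ge F(\bar x_t)-F_*+\tfrac\mu2\|u\|^2-\Delta,$$
$$\Delta=\min\left\{3Z\sqrt V\|u\|,\ 8ZV\ln\left(e+\|u\|^2/V\right)\right\}.$$
Lemma 2c) also gives $\|\bar g\|^2\le4L(F(\bar x_t)-F_*)+18Z^2V$. Thus, for $\gamma\le\frac1{4L}$,
$$\|u-\gamma\bar g\|^2\le(1-\gamma\mu)\|u\|^2-\gamma(F(\bar x_t)-F_*)+2\gamma\Delta+18\gamma^2Z^2V.\tag{8}$$
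For every $A\ge e$, concavity gives $\ln(e+y)\le\ln A+y/A$. Hence
$$\Delta\le8ZV\ln A+8Z\|u\|^2/A.\tag{9}$$
Note also that $Z\le L$.

**Part a).** If $Z\le\mu$, use $\Delta\le\frac\mu4\|u\|^2+9Z^2V/\mu$. If $Z>\mu$, use (9) with $A=32Z/\mu$. Since $\gamma Z\le\min\{1,Z/\mu\}$, in both cases (8) becomes
$$\|u-\gamma\bar g\|^2\le\left(1-\tfrac{\gamma\mu}2\right)\|u\|^2+C\gamma Z\ln(1+Z/\mu)V.$$
Insert $Z\le\bar w$ and (7), and sum the geometric series. Corollary 1 follows by substituting the step size.

**Part b).** Use (9) with $A=e+16\gamma ZT$. Then (7) and (8) give
$$\mathbb E\|\bar x_{t+1}-x_*\|^2\le\left(1+\tfrac1T\right)\mathbb E\|u\|^2-\gamma\,\mathbb E(F(\bar x_t)-F_*)+\frac{\gamma^2\sigma^2}M+C\bar w\ln(e+\gamma\bar wT)\gamma^3\sigma^2(H-1).$$
Divide by $(1+1/T)^{t+1}$, which lies in $[1,e]$. Sum over $t<T$ and use convexity.

**Part c).** The function $f=F-\frac\mu2\|\cdot\|^2$ is convex and $L'$-smooth, with $L'=L-\mu$. Put $\alpha'=\alpha-\mu$ and $\beta'=\beta-\mu$. For any two points, let $\Delta p$ be the increment of $\nabla f$. Inequality (1) at the center of the gap reads
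$$\|\Delta p\|^2\ge(\alpha'+\beta')\langle\Delta p,\Delta x\rangle-\alpha'\beta'\|\Delta x\|^2.$$
Since $0\le\langle\Delta p,\Delta x\rangle\le L'\|\Delta x\|^2$, it follows that
$$\langle\Delta p,\Delta x\rangle-\|\Delta p\|^2/L'\le(L'-\beta'+\alpha')\|\Delta x\|^2=w\|\Delta x\|^2.$$
Let $p_j=\nabla f(x_t^j)$, with mean $\bar p$. Averaging over pairs of devices gives
$$X:=\frac1M\sum_j\left(\langle p_j-\bar p,x_t^j-\bar x_t\rangle-\frac{\|p_j-\bar p\|^2}{L'}\right)\le wV.$$

Apply (2) to $f$ with $(x,y)=(x_t^j,x_*)$ and with $(x,y)=(\bar x_t,x_t^j)$. Add the two inequalities, average over $j$, and drop the nonnegative term $\|\bar p-\nabla f(\bar x_t)\|^2/(2L')$:
$$f(x_*)\ge f(\bar x_t)-\langle\bar p,u\rangle+\frac{\|\bar p-\nabla f(x_*)\|^2}{2L'}-X.$$
Here $\bar p-\nabla f(x_*)=\bar g-\mu u$. Returning to $F$ and using Cauchy–Schwarz,
$$\langle\bar g,u\rangle\ge F(\bar x_t)-F_*+\frac\mu2\|u\|^2+\frac{\|\bar g-\mu u\|^2}{2L'}-wV\ge F(\bar x_t)-F_*+\frac{\|\bar g\|^2}{2L}-wV.$$
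Since $F(\bar x_t)-F_*\ge\frac\mu2\|u\|^2$ and $\gamma\le1/L$, we get
$$\|u-\gamma\bar g\|^2\le(1-\gamma\mu)\|u\|^2+2\gamma wV.$$
Conclude with (7). □

### 5.6 Proof of Theorem 3

The outer loop is the accelerated extragradient scheme of Monteiro and Svaiter (2013); Kovalev et al. (2022) use such a scheme for distributed problems. The inner step modifies DANE (Shamir et al., 2014). It magnifies the required correction, computes it locally and shrinks it back. Shrinking suppresses the local noise, and Theorem 1 bounds the resulting nonlinear error.

Set
$$\tau=\frac\sigma{\sqrt{MH}},\quad p=\lceil\log_2(MH)\rceil,\quad\Lambda=2^p,\quad q=\lceil\log_2(4H)\rceil,\quad n=\left\lfloor\frac R{2q+1}\right\rfloor,$$
$$\nu=\max\left\{3p\bar w,\ \frac{2L\ln(8H)}H,\ \frac{\tau n^{3/2}}D\right\},\qquad a_i=\frac i{2\nu},\qquad A_i=\frac{i(i+1)}{4\nu}.$$

**Algorithm 2.** Put $v_0=x_0$. For $i=1,\dots,n$:

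1. Set $y=(A_{i-1}x_{i-1}+a_iv_{i-1})/A_i$, $G=F+\frac\nu2\|\cdot-y\|^2$ and $x=y$.
2. Repeat the following two rounds $q$ times.
   - All devices sample at $x$ and form an estimate $\hat g$ of $\nabla G(x)$ from $MH$ samples.
   - One device takes $H$ SGD steps of size $1/(L+\nu)$ on $\psi(u)=G(x+u)+(\Lambda-1)\langle\hat g,u\rangle$, starting at $0$. With its last iterate $u$, set $x\leftarrow x+u/\Lambda$.
3. Set $x_i=x$. In one more round, form an estimate $\hat g_i$ of $g(x_i)$ from $MH$ samples. Set $v_i=v_{i-1}-a_i\hat g_i$.

Return $\hat x=x_n$.

The algorithm uses at most $R$ rounds, and $n\ge1$ by the condition on $R$.

**One inner step.** Let $\kappa=1+L/\nu$. Since $H\ge10$, we have $\kappa\le H/\ln(8H)$. Hence $\kappa e^{-H/\kappa}\le1/8$ and $\sigma\sqrt\kappa/\Lambda\le\tau$.

Write $\hat g=\nabla G(x)+\zeta$, so that $\|\zeta\|_2\le\tau$. Put $Y=\|\nabla G(x)\|_2+\tau$. Then $\|\nabla\psi(0)\|_2\le\Lambda Y$, so the minimizer $u^\circ$ of $\psi$ satisfies $\nu\|u^\circ\|_2\le\Lambda Y$.

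An exact gradient step on $\psi$ contracts distances by $1-1/\kappa$. The noise adds at most $\sigma^2/(L+\nu)^2$ per step to the expected squared distance. Therefore
$$\frac{(L+\nu)\|u-u^\circ\|_2}\Lambda\le\kappa e^{-H/\kappa}Y+\frac{\sigma\sqrt\kappa}\Lambda\le\frac Y8+\tau.$$
It follows that $\|\nabla\psi(u)\|_2/\Lambda\le Y/8+\tau$ and $\nu\|u\|_2/\Lambda\le9Y/8+\tau$.

By Theorem 1, $Z(G)=Z(F)\le\bar w\le\nu/(3p)$. Lemma 2a) with $h=u/\Lambda$ gives
$$\left\|\nabla G(x+u/\Lambda)-\frac{\nabla\psi(u)}\Lambda+\left(1-\frac1\Lambda\right)\zeta\right\|\le\frac{\nu\|u\|}{3\Lambda}.$$
Combining these estimates,
$$\|\nabla G(x+u/\Lambda)\|_2\le\frac Y2+\frac{7\tau}3\le\frac12\|\nabla G(x)\|_2+3\tau.$$

**The inner loop.** Let $r=\nabla G(x_i)$. After $q$ steps, $\|r\|_2\le2^{-q}\|\nabla G(y)\|_2+6\tau$. We also have $\|\nabla G(y)\|\le\|r\|+\kappa\nu\|x_i-y\|$ and $2^q\ge4\kappa$. Hence $\|r\|_2\le\frac\nu3\|x_i-y\|_2+8\tau$. By Cauchy–Schwarz,
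$$\|r\|_2^2\le\nu^2\|x_i-y\|_2^2+72\tau^2.\tag{10}$$

**The outer loop.** Let $\Psi_i=\mathbb E\left[A_i(F(x_i)-F_*)+\frac12\|v_i-x_*\|^2\right]$. Use convexity at $x_i$ against $x_{i-1}$ and $x_*$, with weights $A_{i-1}$ and $a_i$. Since $\hat g_i$ is unbiased,
$$\Psi_i-\Psi_{i-1}\le\mathbb E\left[A_i\langle g(x_i),x_i-y\rangle+\frac{a_i^2}2\|g(x_i)\|^2\right]+\frac{a_i^2\tau^2}2.$$
Now $a_i^2\le A_i/\nu$ and $r=g(x_i)+\nu(x_i-y)$. With (10), this gives
$$\Psi_i-\Psi_{i-1}\le\frac{A_i}{2\nu}\left(\|r\|_2^2-\nu^2\|x_i-y\|_2^2+\tau^2\right)\le\frac{37A_i\tau^2}\nu.$$
Sum over $i$ and divide by $A_n$:
$$\mathbb EF(x_n)-F_*\le\frac{2\nu D^2}{n^2}+\frac{37n\tau^2}\nu.$$
Substituting $\nu$ and using $n\ge R/(C\ln H)$ proves the theorem. □

### 5.7 Proof of Corollary 2

Since $L/H\le w$, Theorem 3 gives error $wD^2/R^2+\sigma D/\sqrt{MT}$, up to the stated factors. Accelerated SGD on one device has error at most $C(LD^2/T^2+\sigma D/\sqrt T)$ (Lan, 2012). This is $O(\sigma D/\sqrt T)$ because $\sigma\ge LD/T^{3/2}$. Choosing the method with the smaller bound proves the upper estimate.

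Every convex $w$-smooth function is $L$-smooth and satisfies (1) with $E=[0,w]$. For such functions in sufficiently high dimension, Theorem 1 of Woodworth et al. (2021) states that every algorithm, randomized or not, has worst-case expected error at least a constant multiple of
$$\frac{wD^2}{T^2}+\min\left\{\frac{\sigma D}{\sqrt{MT}},\ wD^2\right\}+\min\left\{\frac{wD^2}{R^2\ln^2M},\ \frac{\sigma D}{\sqrt T}\right\}.$$
Since $\sigma\le wD\sqrt{MT}$, the first minimum equals $\sigma D/\sqrt{MT}$. This proves the lower estimate. □
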